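# Higher-Order Topologically Critical Compression and the Near-Optimality of Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected layer can be pruned to its maximum spanning tree without changing its zeroth persistence diagram. We ask what replaces this tree when the diagrams of all orders up to $d$ must be kept, using the Dowker complex of the layer to define the higher orders. For wide layers with randomly ordered weights, we determine the size of the smallest such mask, including its leading constant, for every $d\ge2$. For example, a square layer of width $n$ can be compressed by a factor $(2+o(1))\sqrt{n/\log n}$ at order two, and no further. At orders zero and one, magnitude pruning needs an unbounded multiple of the optimal number of weights. From order two on, it needs asymptotically at most twice that number, and every optimal mask consists almost entirely of the largest weights. The proof describes the cohomology of all supergraphs of one random bipartite graph simultaneously.

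## 1. Introduction

The usual way to prune a neural network is to keep its largest weights. Balwani & Krzyston (2022) proposed a topological explanation for the success of this rule. The zeroth persistence diagram of an $m\times n$ layer is carried by its maximum spanning tree (MST), which gives a *topologically critical compression ratio* of $mn/(m+n-1)$. They then measured how much the MST overlaps with the $m+n-1$ largest weights, and suggested extending the framework to higher homology.

A tree has no higher homology, so the optimal mask at order zero erases everything above that order. We ask: **which smallest set of weights preserves the persistence diagrams up to order $d$, and how close is it to the set of largest weights?**

### 1.1 Related Work

Neural persistence is due to Rieck et al. (2019). Girrbach et al. (2023) sharpened its bounds, and found that shuffling the weights of later layers barely changes it. Shuffled layers are the model studied here. Our higher diagrams are those of Dowker persistence (Dowker, 1952; Chowdhury & Mémoli, 2018).

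When each simplex has its own weight, minimal spanning acycles generalize the MST (Skraba et al., 2020). In a layer, many simplices share each weight, so that theory does not identify a smallest mask. Edge collapses (Boissonnat & Pritam, 2020) shrink flag filtrations while preserving their diagrams, but do not determine the minimum size.

The closest probabilistic work concerns the neighborhood complex, the symmetric analogue of our complex. Kahle (2007) and Shukla & Yogeshwaran (2018) prove that its $d$th cohomology vanishes at densities of order $(\log n/n)^{1/(d+2)}$. The scale that matters below is $n^{-2/(d+2)}$.¹ Dubroff & Kahn (2024) determine when copies of a strictly 2-balanced graph span the natural subspace of the $\mathbb F_2$ edge space of $G(n,p)$. Their four-cycle case is the counterpart of our magnitude-pruning threshold for $d=1$. Vanishing thresholds alone cannot locate the optimal mask, because that mask discards weights while homology is still alive.

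We borrow several ideas. Localization to links is due to Garland (1973). Kahle (2014) used it to obtain sharp thresholds for random complexes, with isolated faces as the obstruction. Our norm estimate adapts an argument of Bandeira & van Handel (2016). Our four-term complexes imitate those computing Bott–Chern and Aeppli cohomology (Schweitzer, 2007).

¹ Those two papers also state nonvanishing results above this scale. These rest on Theorem 2.7 in the arXiv version of Kahle (2007), which fails as stated for a triangle with a pendant edge. We do not use them.

### 1.2 Contributions

- The critical compression ratio at every order $d\ge2$, with its leading constant.
- The exact asymptotic cost of using magnitude pruning instead, and a proof that the fraction of overlap tends to one for $d\ge2$.
- A polynomial-time pruning rule that approaches the optimum.
- A localization theorem for Dowker cohomology that holds for every supergraph of a random graph, and hence for masks chosen after seeing the weights.

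## 2. Background & Notation

### 2.1 Layers & Masks

A layer has $m$ rows and $n$ columns, and its weights are the edges of a complete bipartite graph. Throughout, $d$ is fixed, $n\to\infty$, and $m/n$ stays between two positive constants. "With high probability" (w.h.p.) means with probability tending to one.

We assume that the magnitudes are distinct and in uniformly random order. This covers i.i.d. continuous weights, and any shuffled layer without ties. Only the order matters, so we give the edges independent uniform labels $U_e\in[0,1]$, with smaller labels for larger magnitudes. The magnitude filtration becomes
$$G_p=\{e:U_e\le p\}.$$
A *mask* $M$ is a set of retained edges. The pruned layer has filtration $G_p\cap M$.

### 2.2 Higher-Order Neural Persistence

The *Dowker complex* $D(\Gamma)$ of a bipartite graph $\Gamma$ consists of the sets of rows that have a common neighbor. Using columns gives the same persistence diagrams. Its components are those of $\Gamma$, apart from isolated vertices.

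As in neural persistence, the zeroth diagram of a mask records the components of $G_p\cap M$. For $k\ge1$, its $k$th diagram is that of $H_k(D(G_p\cap M);\mathbb R)$.

**Definition 2.1.** A mask is *$d$-faithful* if its diagrams of orders $0,\dots,d$ equal those of the full layer. Let $\alpha_d$ be the least size of a $d$-faithful mask, and let $\eta_\tau^{(d)}=mn/\alpha_d$. Let $\mu_d$ be the least $k$ for which the $k$ largest weights form a $d$-faithful mask.

Thus $\alpha_0=m+n-1$, and $\eta_\tau^{(0)}$ is the ratio of Balwani & Krzyston. For $d\ge1$, put
$$s=\lfloor d/2\rfloor+1,\qquad \nu=\frac2{d+2},\qquad \kappa=2s-\nu s^2,\qquad \kappa^*=\kappa-2+\nu,$$
$$\lambda(p)=\begin{cases}(m+n)p^s,&d\text{ even},\\ mn\,p^{2s+1},&d\text{ odd}.\end{cases}$$
If $\lambda(p)\asymp\log n$, then $p=n^{-\nu+o(1)}$.

## 3. A Higher-Order Perspective on Magnitude Pruning

### 3.1 Where the Topology Lives

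An *$(a,b)$-pair* $(A,B)$ consists of $a$ rows and $b$ columns. It is a *biclique* of $\Gamma$ if $A\times B\subseteq\Gamma$. We call an $(s,s)$-biclique a *cell*. A *coface* of a cell is a biclique obtained by adding one row or one column when $d$ is even, and one of each when $d$ is odd. An alternating function on cells is *closed* if its signed sum over the cells of every coface is zero.

Fix $\gamma\in(0,1/2]$ and a base graph $G=G_q$. Write $N(\cdot)$ for common neighborhoods in $G$. An *extension* of a pair $(A,B)$ is an edge of $G$ between $N(B)\setminus A$ and $N(A)\setminus B$. Let $\deg(A,B)$ be the number of extensions.

An $s$-set of rows is *low* if it has fewer than $\gamma nq^s$ common neighbors. For columns the cutoff is $\gamma mq^s$. An $(s,s)$-pair, whether or not it is a biclique, is *thin* if

- $d$ is even and both $A$ and $B$ are low, or
- $d$ is odd and $\deg(A,B)<\gamma\lambda(q)$.

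For $\Gamma\supseteq G$, let $Z(\Gamma)$ be the space of closed functions on the cells of $\Gamma$ that are supported on thin cells. Thinness always refers to $G$.

**Theorem 3.1 (Localization).** *Let $d\ge1$ and $\lambda(q)\asymp\log n$. W.h.p., for every $\Gamma\supseteq G_q$,*
$$H^d(D(\Gamma);\mathbb R)\cong Z(\Gamma),$$
*and these isomorphisms commute with restriction.*

*Proof.* In Appendix A.4. ∎

### 3.2 Topologically Critical Compression Ratio at Order $d$

Define $p_d$ and $p_d^*$ by $\lambda(p_d)=\kappa\log n$ and $\lambda(p_d^*)=\kappa^*\log n$. Their ratio is
$$\theta_d=\frac{p_d^*}{p_d}=\begin{cases}\left(\dfrac d{d+2}\right)^{4/(d+2)},&d\text{ even},\\[2mm] \left(\dfrac{d-1}{d+3}\right)^{1/(d+2)},&d\text{ odd}.\end{cases}$$

**Theorem 3.2.** *For every $d\ge1$, in probability,*
$$\frac{\mu_d}{mn\,p_d}\to1,\qquad \frac{\alpha_d}{mn\,p_d}\to\theta_d.$$
*In particular, $\alpha_1/\mu_1\to0$, and $\eta_\tau^{(d)}=(1+o(1))/p_d^*$ for $d\ge2$.*

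*Proof.* In Appendix A.5. ∎

The two constants have a simple meaning. At these densities there are $n^{\kappa+o(1)}$ cells in total and $n^{\kappa^*+o(1)}$ cells per weight. Each cell has no coface with probability about $e^{-\lambda}$.

> *Before $p_d^*$, almost every arriving weight creates a homology class and must be kept. Between $p_d^*$ and $p_d$, homology survives, but a vanishing fraction of the arriving weights is enough to reproduce it exactly.*

### 3.3 The Fraction of Overlap

**Theorem 3.3.** *Let $d\ge2$. W.h.p., every smallest $d$-faithful mask shares $(1-o(1))\alpha_d$ of its weights with the $\alpha_d$ largest weights.*

*Proof.* In Appendix A.5. ∎

This fails at order zero. In a square layer, the $2n-1$ largest weights miss a fraction $e^{-2}+o(1)$ of the neurons. Their overlap with the MST is therefore at most $1-e^{-2}+o(1)$.

### 3.4 Higher-Order Topological Pruning

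Given $\varepsilon\in(0,1)$, choose $\gamma$ sufficiently small and proceed as follows.

1. Define $q$ and $\bar q$ by $\lambda(q)=(\kappa^*+\varepsilon)\log n$ and $\lambda(\bar q)=20s\log n$.
2. Keep all of $G_q$.
3. List the cells of $G_{\bar q}$ that are thin with respect to $G_q$.
4. Keep the edges of these cells and of their cofaces in $G_{\bar q}$.

For fixed $d$ this takes polynomial time. Appendix A.5 shows that w.h.p. the mask is $d$-faithful and has $(1+o(1))mnq$ edges.

## 4. Numerical Values

The table evaluates Theorem 3.2. The last row is the limit of $\alpha_d/\mu_d$, which tends to one as $d$ grows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa$ | 4/3 | 2 | 12/5 | 3 | 24/7 | 4 |
| $\kappa^*$ | 0 | 1/2 | 4/5 | 4/3 | 12/7 | 9/4 |
| $\theta_d$ | 0 | 0.500 | 0.803 | 0.763 | 0.906 | 0.866 |

At order zero the limit is also zero, since connectivity requires $\mu_0\asymp n\log n$.

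## 5. Discussion & Future Work

For randomly ordered weights, the proposed link between magnitude and topology is partial at order zero and asymptotically complete from order two on.

Our results concern one pruning step, real coefficients and comparable widths. They make no claim about accuracy, or about the unshuffled weights of a trained layer. At order one we prove only $\alpha_1=o(n^{4/3}\log^{1/3}n)$, and we conjecture that $\alpha_1\asymp n^{4/3}$.

## Appendix A. Proofs

Put $t=d+1-s$, so that $t=s-1$ for even $d$ and $t=s$ for odd $d$. The letter $c$ denotes a positive constant that may change from line to line.

### A.1 A Biclique Model for Cohomology

Let $C^{a,b}$ be the space of real functions on the $(a,b)$-bicliques of $\Gamma$ that are alternating in the rows and in the columns. Either side of a biclique may be empty, and $C^{a,b}=0$ for negative indices. Inner products sum over unordered bicliques.

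For edge weights $x_{ij}\ge0$ vanishing outside $\Gamma$, define
$$(\delta f)(A,B)=\sum_{i\in A}\pm\Big(\prod_{j\in B}x_{ij}\Big)f(A-i,B),$$
with the usual simplicial signs. Define $\delta'$ in the same way for columns. Both maps square to zero, and they commute.

We obtain a complex $E^0\to E^1\to E^2\to E^3$. For even $d$ it is
$$C^{s-2,s-1}\oplus C^{s-1,s-2}\xrightarrow{\delta+\delta'}C^{s-1,s-1}\xrightarrow{\delta\delta'}C^{s,s}\xrightarrow{(\delta,\delta')}C^{s+1,s}\oplus C^{s,s+1}.$$
For odd $d$ it is
$$C^{s-2,s}\oplus C^{s-1,s-1}\oplus C^{s,s-2}\to C^{s-1,s}\oplus C^{s,s-1}\xrightarrow{\delta+\delta'}C^{s,s}\xrightarrow{\delta\delta'}C^{s+1,s+1},$$
with first map $(g_1,g_2,g_3)\mapsto(\delta g_1+\delta'g_2,\ \delta'g_3-\delta g_2)$. When $x=\mathbf 1_\Gamma$, the kernel of the last map is the space of closed functions.

**Lemma A.1.** *Let $x=\mathbf 1_\Gamma$. If every $t$ columns have a common neighbor in $\Gamma$, then $H^d(D(\Gamma))\cong H^2(E)$, compatibly with restriction.*

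*Proof.* For fixed $A$, the $\delta'$-complex is the augmented cochain complex of the simplex on the common neighbors of $A$. Hence, for $b\ge1$, the kernel $\mathcal K^{a,b}$ of $\delta'$ in $C^{a,b}$ equals $\delta'C^{a,b-1}$. This gives short exact sequences of $\delta$-complexes
$$0\to\mathcal K^{\bullet,b}\to C^{\bullet,b}\to\mathcal K^{\bullet,b+1}\to0.$$
For $1\le b\le t$, the middle complex is a sum of augmented complexes of nonempty simplices, so it is exact. Also, $\mathcal K^{\bullet,1}$ is the augmented cochain complex of $D(\Gamma)$, graded by number of vertices. The connecting maps therefore give
$$H^d(D(\Gamma))=H^{d+1}(\mathcal K^{\bullet,1})\cong H^s(\mathcal K^{\bullet,t+1}).$$
For even $d$, the last group is $(\ker\delta\cap\ker\delta')/\delta\delta'C^{s-1,s-1}=H^2(E)$. For odd $d$, the map $\delta'$ identifies it with $\ker\delta\delta'/(\delta C^{s-1,s}+\delta'C^{s,s-1})=H^2(E)$. All these maps commute with restriction. ∎

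### A.2 Thin Pairs Are Scattered

Until Appendix A.5, let $G=G_q$ with $\lambda=\lambda(q)\asymp\log n$. Put
$$\Delta=nq^s,\qquad \Lambda=mnq^{2t+1},\qquad R=\begin{cases}\log n,&d\text{ even},\\1,&d\text{ odd}.\end{cases}$$
For even $d$, we have $\Delta\asymp\log n$ and $\Lambda\asymp nq^{s-1}\log n\ge n^c$. For odd $d$, we have $\Lambda=\lambda$, $\Delta\ge n^c$ and $q\Delta\le n^{-c}$.

Write $X\preceq y$ if for every $r$ there is a $C$ such that $\mathbb P(X>Cy)\le n^{-r}$ for large $n$. Such bounds hold simultaneously over polynomially many choices. Binomial tail bounds give the following facts. For degrees, first expose the two neighborhoods.

- With probability $1-n^{-\omega(1)}$, every $k\le t$ rows have $(1+o(1))nq^k$ common neighbors, and likewise for columns with $m$ in place of $n$.
- Common neighborhoods of $s$-sets have size $\preceq\Delta$, and those of $(t+1)$-sets have size $\preceq R$.
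- Every $(t,t)$-pair has degree $\preceq\Lambda$. For even $d$, w.h.p. all these degrees are at least $\Lambda/2$.

Call a cell *free* if it has no coface. Put $h(\gamma)=\gamma\log(e/\gamma)$.

**Lemma A.2.** *Fix distinct $(s,s)$-pairs $\sigma_1,\dots,\sigma_K$ inside a vertex set $V$ of bounded size.*

*(a) Given the labels inside $V$, the pair $\sigma_1$ is thin with probability at most $e^{-(1-h(\gamma)-o(1))\lambda}$.*

*(b) For odd $d$, given those labels, all $K$ pairs are thin with probability at most $n^{-cK}$ for large $n$. Here $c$ does not depend on $K$.*

*(c) Given labels on $\sigma_1$ that make it a cell of $G$, it is free with probability $(1+o(1))e^{-\lambda}$. Given labels on $\sigma_1,\sigma_2$ that make both cells, both are free with probability at most $(1+o(1))e^{-2\lambda}$.*

*Proof.* We use Chernoff's bound: a binomial variable of mean $z$ is at most $\gamma z$ with probability at most $e^{-(1-h(\gamma))z}$. Write $\sigma_k=(A_k,B_k)$.

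Let $d$ be even. Then $|N(A_1)\setminus V|$ and $|N(B_1)\setminus V|$ are independent binomials with total mean $(1+o(1))\lambda$, which gives (a).

A cell $(A,B)$ is free exactly when $N(A)=B$ and $N(B)=A$. This has probability $(1-q^s)^{m+n-2s}\sim e^{-\lambda}$. Two distinct free cells must have $A_1\ne A_2$ and $B_1\ne B_2$. In that case each outside vertex independently gives a coface of one of them with probability at least $2q^s-q^{s+1}$. Since $nq^{s+1}\to0$, part (c) follows.

Let $d$ be odd, and expose all edges meeting $V$. For an $s$-set of rows $A\subseteq V$, let $N^\circ(A)$ be the outside columns whose neighborhood in $V$ is exactly $A$. With probability $1-n^{-\omega(1)}$, both $N^\circ(A)$ and $N(A)$ have size $(1+O(n^{-c}))nq^s$. The analogous statement holds for sets of columns.

The rectangles $N^\circ(B_k)\times N^\circ(A_k)$ are disjoint and unexposed. Their edge counts are thus independent binomials of mean $\lambda+o(1)$, and they bound the degrees of the $\sigma_k$ from below. This proves (a), (b) and the second half of (c). For the first half, take $V=A_1\cup B_1$, when the edge count equals the degree. ∎

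**Lemma A.3.** *W.h.p. the following hold uniformly, as do their versions with rows and columns exchanged.*

*(a) For even $d$ and every $(s-1,s)$-pair $(A,B)$, only $O(1)$ rows $i\in N(B)\setminus A$ make $A+i$ low.*

*(b) For odd $d$ and every $(s-1,s)$-pair $(A,B)$, only $o(\Delta)$ rows $i\in N(B)\setminus A$ make $(A+i,B)$ thin.*

*(c) For odd $d$, every $(s,s)$-pair $(A,B)$ has only $O(1)$ extensions $ij$ for which $(A+i,B+j)$ contains a thin pair other than $(A,B)$.*

*Proof.* In each part we take $K$ to be a large constant and use a union bound over the $O(n^{2s})$ pairs.

(a) Expose $N(A)$, which has size $(1+o(1))nq^{s-1}$. A row outside $A$ lies in $N(B)$ with probability $q^s$. Independently, it has fewer than $\gamma\Delta$ neighbors in $N(A)\setminus B$ with probability at most $n^{-c}$. Rows are independent, so $K$ such rows exist with probability at most $(mq^sn^{-c})^K=n^{-cK+o(1)}$.

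(b) By Lemma A.2(b), the $K$th factorial moment of the count is at most $(mq^sn^{-c})^K$. The count therefore exceeds $K+mq^sn^{-c/2}$ with probability at most $n^{-cK/2}$.

(c) Vertex-disjoint extensions of this kind yield distinct thin pairs. By Lemma A.2(b), a matching of $K$ of them exists with probability at most $((s+1)^2\lambda n^{-c})^K$. The graph of extensions has maximum degree $O(1)$, since $(s+1)$-sets have $O(1)$ common neighbors. Bounded matching number and bounded degree imply a bounded number of edges. ∎

### A.3 Two Spectral Inequalities

For $0\le X\le n^{O(1)}$ and $y\ge1$, the relation $X\preceq y$ is equivalent to having, for every $r$, a $C$ with $\mathbb E(X-Cy)_+\le n^{-r}$. By convexity, uniform bounds of this kind pass to averages.

**Lemma A.4.** *Conditionally on some $\sigma$-field, let $\xi_v$ be independent Bernoulli$(q)$ variables and let $Q_v$ be fixed nonnegative matrices. Assume that their dimensions and the sum of all their entries are $n^{O(1)}$. Partition the rows and the columns into groups, and suppose that each $Q_v$ is supported in a single block.*

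*Let $1\le a,b\le n^{O(1)}$. Suppose that the row and column sums of $S=\sum\xi_vQ_v$ are $\preceq a$, and that those within each block are $\preceq b$. Then*
$$\Big\|\sum_v(\xi_v-q)Q_v\Big\|\preceq\sqrt{ab}+b\sqrt{\log n}.$$

*Proof.* The blocks of $S$ are conditionally independent. By symmetrization for the convex functions $(\,\cdot-y)_+$, it suffices to bound the matrix obtained by giving each block of $S$ an independent random sign. Fix $S$ and absorb constants into $a$ and $b$. Let $\hat S$ be the symmetric dilation of the signed matrix, and put $k=\lceil\log n\rceil$.

The quantity $\mathbb E\operatorname{tr}\hat S^{2k}$ is a sum over closed walks that use each block an even number of times. The *shape* of a walk is its sequence of groups, relabeled in order of first appearance. A shape has $\ell\le k+1$ distinct groups. Summing over a step to a new group costs at most $a$, and summing over a step to a specified earlier group costs at most $b$. Hence
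$$\mathbb E\operatorname{tr}\hat S^{2k}\le n^{O(1)}b^{2k}\sum_{\text{shapes}}(a/b)^{\ell-1}.$$

Let $\Xi$ be a symmetric random sign matrix of size $L=\lceil a/b\rceil+k+1$. Each shape has at least $(a/b)^{\ell-1}$ injective labelings by $\{1,\dots,L\}$. Each labeling contributes one to $\mathbb E\operatorname{tr}\Xi^{2k}$, and no walk contributes negatively. The sum over shapes is thus at most
$$L\,\mathbb E\|\Xi\|^{2k}\le L(C\sqrt L)^{2k},$$
by the standard subgaussian norm bound and $k\le L$. Markov's inequality completes the proof. ∎

Now let $\Gamma\supseteq G$ be arbitrary. **Keep the spaces $C^{a,b}$ of $\Gamma$, but use the weights $x=\mathbf 1_G$.** The adjoints of $\delta$ and $\delta'$ are
$$(\partial f)(A,B)=\sum_{i\in N(B)}f(iA,B),\qquad(\partial'f)(A,B)=\sum_{j\in N(A)}f(A,jB).$$
For fixed $B$, the map $\delta$ is exterior multiplication by the indicator vector of $N(B)$. Consequently
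$$\delta\partial+\partial\delta=|N(B)|,\qquad\delta'\partial'+\partial'\delta'=|N(A)|.\tag{1}$$

**Lemma A.5.** *W.h.p. the following hold uniformly over $\Gamma\supseteq G$. For $u\in C^{s-1,s}$ and $v\in C^{s,s-1}$,*
$$\big|\langle\delta u,\delta'v\rangle-q\langle\partial'u,\partial v\rangle\big|\le o(\Delta)\|u\|\|v\|.\tag{2}$$
*For $f\in C^{t,t}$ with $\partial f=\partial'f=0$,*
$$\|\delta\delta'f\|^2\ge\sum_\sigma\deg(\sigma)f(\sigma)^2-o(\Lambda)\|f\|^2.\tag{3}$$

*Proof.* The *link* of a pair $(A,B)$ is the $0/1$ submatrix $X$ of $G$ with rows $N(B)\setminus A$ and columns $N(A)\setminus B$. Given the edges meeting $A\cup B$, its entries are independent Bernoulli$(q)$ variables. Put $Y_{ij}=X_{ij}-q$. We bound norms for the links of all pairs, so the resulting event does not depend on $\Gamma$.

Expanding the inner product gives
$$\langle\delta u,\delta'v\rangle=\sum_{(A,B)}\sum_{i,j}X_{ij}\,u(A,jB)\,v(iA,B),$$
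where $(A,B)$ ranges over the $(s-1,s-1)$-bicliques of $\Gamma$. Replacing $X_{ij}$ by $q$ gives $q\langle\partial'u,\partial v\rangle$. Lemma A.4, with single entries as blocks, gives $\|Y\|\preceq\sqrt\Delta+\sqrt{\log n}=o(\Delta)$. Each value of $u$ or $v$ occurs in at most $s$ links, so Cauchy–Schwarz proves (2).

For (3), note that $\delta\delta'f$ at a biclique is a sum over a deleted row and a deleted column. Expand its square into terms indexed by $(i,j)$ and $(i',j')$, and sum over bicliques. The terms with $(i,j)=(i',j')$ give $\sum\deg(\sigma)f(\sigma)^2$. Two other kinds of term remain.

*Exactly one index agrees.* By symmetry take $i=i'$. Group these terms by their common $(t,t-1)$-biclique $(A,B)$, and put $\phi_j=f(A,jB)$. The group contributes
$$-\sum_{j\ne j'}\phi_j\phi_{j'}\sum_iX_{ij}X_{ij'}.$$
Write $X_{ij'}=q+Y_{ij'}$. Since $\partial'f=0$ gives $\sum_j\phi_j=0$, the $q$-part equals $q\sum_{i,j}X_{ij}\phi_j^2\ge0$. Up to sign, the remainder is the quadratic form of
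$$T_{jj'}=\mathbf 1_{j\ne j'}\sum_iX_{ij}Y_{ij'}.$$

Color the columns red or blue at random. Then $T$ is four times the average of its part with $j$ red and $j'$ blue. Fix a coloring and condition on the red columns. Split the red part of $X$ as $\sum_lX^{(l)}$, where $X^{(l)}$ keeps the $l$th nonzero entry of each row. The number of nonzero summands is $\preceq R$.

In $(X^{(l)})^\top Y$, each blue variable affects at most one entry. The uncentered entries are at most $|N(B+j+j')|\preceq R$. The uncentered row and column sums are bounded by degrees of $(t,t)$-pairs, so they are $\preceq\Lambda$. Applying Lemma A.4 for each $l$ and then averaging gives
$$\|T\|\preceq R\big(\sqrt{R\Lambda}+R\sqrt{\log n}\big)=o(\Lambda).$$

*Neither index agrees.* Group these terms by their common $(t-1,t-1)$-biclique $(A,B)$, and put $\phi_{ij}=X_{ij}f(iA,jB)$. The group contributes
$$\sum_{i\ne i',\,j\ne j'}\phi_{ij}\phi_{i'j'}X_{ij'}X_{i'j}.$$
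Write $X_{i'j}=q+Y_{i'j}$. All row and column sums of $\phi$ vanish, so the $q$-part equals $q\sum_{i,j'}X_{ij'}\phi_{ij'}^2\ge0$. The remainder is the quadratic form of
$$T'_{(i,j),(i',j')}=\mathbf 1_{i\ne i',\,j\ne j'}X_{ij}X_{ij'}X_{i'j'}Y_{i'j}.$$

Color both rows and columns at random. Then $T'$ is sixteen times the average of its part with $i,j$ red and $i',j'$ blue. Fix a coloring, and condition on all entries except those in a blue row and a red column. Group the rows of $T'$ by $j$ and its columns by $i'$. Each remaining variable $X_{i'j}$ then lies in one block.

The uncentered row and column sums are again bounded by degrees of $(t,t)$-pairs. Within a block they are at most $|N(A+i+i')|$ and $|N(B+j+j')|$ respectively, so they are $\preceq R$. Lemma A.4 gives $\|T'\|\preceq\sqrt{R\Lambda}+R\sqrt{\log n}=o(\Lambda)$.

Each value of $f$ occurs in boundedly many groups. Summing over the groups proves (3). ∎

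### A.4 Proof of Theorem 3.1

Assume the preceding high-probability events, and fix $\Gamma\supseteq G$. Call a biclique *good* if it contains no thin pair. Sub-bicliques of good bicliques are good, so restricting functions to good bicliques defines a quotient complex $\bar E$ of $E$. The kernel of the quotient map is zero in degrees $0$ and $1$. For $x=\mathbf 1_\Gamma$, we therefore have an exact sequence
$$H^1(\bar E)\to Z(\Gamma)\to H^2(E)\to H^2(\bar E),$$
whose middle map commutes with restriction. By Lemma A.1, it suffices to prove that $\bar E$ is exact in degrees $1$ and $2$.

Consider the weights $x=\mathbf 1_G+z\mathbf 1_{\Gamma\setminus G}$. For $z>0$, multiplying each $f(A,B)$ by $\prod_{A\times B}x_{ij}$ is an isomorphism from the complex at $1$ to the complex at $z$. Ranks are lower semicontinuous, so exactness at $z=0$ implies exactness for small $z>0$, and hence at $z=1$. We may thus take $x=\mathbf 1_G$ and use (1)–(3).

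**Odd $d$, degree 2.** Take a cocycle $f$ of least norm in its class, extended by zero to thin cells. Minimality gives $\partial f=\partial'f=0$. By (3),
$$\|\delta\delta'f\|^2\ge(\gamma-o(1))\lambda\|f\|^2.$$
But $\delta\delta'f$ vanishes on good bicliques. Cauchy–Schwarz and Lemma A.3(c) therefore bound the left side by $O(\|f\|^2)$. Hence $f=0$.

**Odd $d$, degree 1.** Take a cocycle $(u,v)$ of least norm in its class. Then $\partial u=0$, $\partial'v=0$ and $\partial'u=\partial v$. In particular $\langle\partial'u,\partial v\rangle\ge0$. By (1) and (2),
$$\|\delta u+\delta'v\|^2\ge c\Delta(\|u\|^2+\|v\|^2).$$
But $\delta u+\delta'v$ is supported on thin cells. Cauchy–Schwarz and Lemma A.3(b) bound the left side by $o(\Delta)(\|u\|^2+\|v\|^2)$. Hence $u=v=0$.

**Even $d$, degree 1.** A cocycle $g$ of least norm in its class satisfies $\partial g=\partial'g=0$. By (3), $\|\delta\delta'g\|^2\ge(1/2-o(1))\Lambda\|g\|^2$. On the other hand, $\delta\delta'g$ is supported on thin cells. Applying Lemma A.3(a) for each added column, a $(t,t)$-pair has only $O(nq^{s-1})=o(\Lambda)$ extensions that produce a thin pair. Thus $\|\delta\delta'g\|^2\le o(\Lambda)\|g\|^2$, and $g=0$.

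**Even $d$, degree 2.** Represent a class by $f\in C^{s,s}$ such that $\delta f$ and $\delta'f$ vanish on good bicliques. Put $w(B)=1/|N(B)|$ if $B$ is not low, and $w(B)=0$ otherwise. Subtract an element of $\delta\delta'C^{s-1,s-1}$ so as to minimize $\sum wf^2$. Then $\partial'\partial(wf)=0$.

Let $F$ equal $f$ where $B$ is not low, and zero elsewhere. Define $F'$ in the same way using $A$. An $(s+1,s)$-biclique whose column set is not low is good. Hence $\delta F=0$, and likewise $\delta'F'=0$. Put
$$u=\frac{\partial F}{|N(B)|}=\partial(wf),\qquad v=\frac{\partial'F'}{|N(A)|},$$
with value zero on low sets. Then $\partial'u=0$, and (1) gives
$$F=\delta u,\quad F'=\delta'v,\quad\|u\|^2=O(\|F\|^2/\Delta),\quad\|v\|^2=O(\|F'\|^2/\Delta).$$
By (2), $|\langle F,F'\rangle|\le o(1)\|F\|\|F'\|$.

By Cauchy–Schwarz and Lemma A.3(a), the part of $F=\delta u$ on cells with low $A$ has squared norm $O(\|u\|^2)\le o(1)\|F\|^2$. The same holds for the part of $F'$ on cells with low $B$. Outside these two parts, $F=F'$. Therefore
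$$\|F\|^2+\|F'\|^2=\|F-F'\|^2+2\langle F,F'\rangle\le o(1)\big(\|F\|^2+\|F'\|^2\big).$$
It follows that $F=F'=0$, so $f$ vanishes on every good cell. ∎

### A.5 Proof of Theorems 3.2 and 3.3

**Step 1: eventual vanishing.** Let $\lambda(\bar q)=20s\log n$. Since $1-h(1/2)>1/7$, Lemma A.2(a) and a union bound show that w.h.p. the base graph $G_{\bar q}$ has no thin pairs for $\gamma=1/2$. Theorem 3.1 gives
$$H^d(D(\Gamma))=0\quad\text{for all }\Gamma\supseteq G_{\bar q}.\tag{4}$$

Now suppose $\lambda(q)\asymp\log n$. The density $\bar q$ belonging to any order $1\le k<d$ is $o(q)$, and $q\gg\log n/n$. So w.h.p. every $\Gamma\supseteq G_q$ is connected and has $H^k(D(\Gamma))=0$ for $1\le k<d$.

**Step 2: upper bounds.** Let $a\in\{\kappa,\kappa^*\}$, let $0<\varepsilon<1$, and set $\lambda(q)=(a+\varepsilon)\log n$. Choose $\gamma$ with $h(\gamma)(a+\varepsilon)<\varepsilon/4$. Let $M\subseteq G_{\bar q}$ be the mask built by steps 2–4 of Section 3.4.

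We claim that w.h.p. the inclusion $G_p\cap M\subseteq G_p$ induces isomorphisms at all orders up to $d$, for every $p$. For $p\le q$ the two graphs are equal. For $p\ge q$, Step 1 handles the orders below $d$. At order $d$ there are two ranges.

- For $q\le p\le\bar q$, the two graphs have the same thin cells, and these cells have the same cofaces. Restriction $Z(G_p)\to Z(G_p\cap M)$ is thus an isomorphism, and Theorem 3.1 applies.
- For $p\ge\bar q$, we have $G_p\cap M=M$. The previous case gives $H^d(D(M))\cong H^d(D(G_{\bar q}))$, so both groups being compared vanish by (4).

The persistence modules are therefore isomorphic, and $M$ is $d$-faithful.

The expected number of cells of $G_{\bar q}$ is $n^{\kappa+o(1)}$. By Lemma A.2(a) and Markov's inequality, w.h.p. at most $n^{\kappa-a-\varepsilon/2}$ of them are thin. Each has $O(\log n)$ cofaces in $G_{\bar q}$.

If $a=\kappa$, there are no thin cells. Then $M=G_q$, and $\mu_d\le(1+o(1))mnq$. If $a=\kappa^*$, then
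$$|M\setminus G_q|=O\big(n^{2-\nu-\varepsilon/2}\log n\big)=o(mnq),$$
so $\alpha_d\le(1+o(1))mnq$. Letting $\varepsilon\to0$ proves both upper bounds.

**Step 3: free cells exist.** Fix a small $\varepsilon>0$. The following hold uniformly over $p$ with $\lambda(p)\ge\varepsilon\log n$.

1. If $\lambda(p)\le(\kappa-\varepsilon)\log n$, then w.h.p. $G_p$ has a free cell.
2. If $\lambda(p)\le(\kappa^*-\varepsilon)\log n$, then, given $U_e=p$, the edge $e$ lies in a free cell of $G_p$ with probability $1-o(1)$.

Let $J$ count the cells in question. By Lemma A.2(c), $\mathbb EJ$ equals $n^{\kappa+o(1)}e^{-\lambda(p)}$ in the first case and $n^{\kappa^*+o(1)}e^{-\lambda(p)}$ in the second. In both cases $\mathbb EJ\to\infty$.

Consider the contribution to $\mathbb EJ^2/(\mathbb EJ)^2$ of two cells that share $k$ rows and $l$ columns. Identical cells contribute $1/\mathbb EJ$. By Lemma A.2(c), the smallest possible overlap contributes at most $1+o(1)$. This overlap is $(0,0)$ in the first case and $(1,1)$ in the second. Every other overlap contributes, respectively,
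$$O\big(n^{-(k+l)}p^{-kl}\big)\qquad\text{or}\qquad O\big(n^{-(k+l-2)}p^{-(kl-1)}\big).$$
Since $k,l\le s$, we have $kl\le s(k+l)/2$. For $k,l\ge1$ we also have $kl-1\le(s+1)(k+l-2)/2$. As $p=n^{-\nu+o(1)}$ and $\nu(s+1)/2<1$, these contributions are $o(1)$. Chebyshev's inequality proves both statements.

**Step 4: lower bounds.** The labels are distinct, and a pruned filtration changes only at the labels of retained edges. A faithful mask must therefore contain every edge whose label is a birth or death time of order $d$.

Apply Theorem 3.1 with $\lambda(q)=\varepsilon\log n$ and $\gamma=1/2$. For $p>q$, a free cell of $G_p$ is thin with respect to $G_q$, and its oriented indicator is closed. This indicator is a nonzero element of $Z(G_p)$.

Take $\lambda(p)=(\kappa-\varepsilon)\log n$. By Step 3, w.h.p. $H_d(D(G_p))\ne0$. The final complex $D(G_1)$ is a simplex, so some class dies after time $p$. Hence $\mu_d>|G_p|$. Letting $\varepsilon\to0$ gives $\mu_d\ge(1-o(1))mnp_d$. This completes the case $d=1$, where $\theta_1=0$.

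Let $d\ge2$, so that $\kappa^*>0$. Suppose that $U_e=p>q$ and that $e$ lies in a free cell of $G_p$. The indicator of this cell restricts to zero on $G_p-e\supseteq G_q$. By Theorem 3.1 and duality,
$$H_d(D(G_p-e))\to H_d(D(G_p))$$
is not surjective. Thus $U_e$ is a birth time, and $e$ belongs to every $d$-faithful mask.

By Step 3 and Markov's inequality, w.h.p. this applies to all but $o(mnp_d^*)$ of the edges with
$$\varepsilon\log n<\lambda(U_e)\le(\kappa^*-\varepsilon)\log n.$$
Letting $\varepsilon\to0$, w.h.p. every $d$-faithful mask contains all but $o(mnp_d^*)$ edges of $G_{p_d^*}$. Together with Step 2, this gives $\alpha_d=(1+o(1))mnp_d^*$ and proves Theorem 3.2.

Finally, $G_{p_d^*}$ and the set of the $\alpha_d$ largest weights are nested, and their sizes differ by $o(\alpha_d)$. Every smallest faithful mask therefore contains all but $o(\alpha_d)$ of the $\alpha_d$ largest weights. This proves Theorem 3.3. ∎
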